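\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Eind}{\mathcal E_n^{\mathrm{ind}}}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Av}{\mathsf E}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title[Poisson regression with dependent covariates]{Nonparametric Poisson regression:\\ when are weakly dependent covariates\\ equivalent to independent ones?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

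\begin{abstract}
We study non-parametric Poisson regression with stationary covariates in $[0,1]^d$. The regression function is bounded away from zero and lies in a Besov ball with smoothness $s$ and integrability $p$, where $s>d/p$. We ask for which $\beta$-mixing rates the data are asymptotically equivalent, in Le Cam's sense, to data with independent covariates.

We begin by comparing counts at arbitrary design points with Gaussian white noise, using an embedding into Brownian motions.

The main result is a necessary and sufficient condition. Equivalence holds for all processes whose mixing coefficients are bounded by a given non-zero, non-increasing sequence $\bar\beta_k$ if and only if $s>d/2$ and $\bar\beta_k=o(k^{-\theta_*})$, where $\theta_*=d/(2s-2d/p)$. Summability of the coefficients is thus neither necessary nor sufficient. Above the critical exponent, one randomization that ignores the dependence structure turns the data into an independent sample, up to a vanishing error in total variation. Below it, the Le Cam distance can tend to its maximal value.
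\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary process in $[0,1]^d$. We observe $(X_1,Y_1),\ldots,(X_n,Y_n)$, where given $X$ the counts $Y_i$ are independent Poisson variables with means $\lambda(X_i)$, and the function $\lambda$ is unknown. Our aim is to determine exactly how much dependence among the covariates can be present without changing what can be learned about $\lambda$.

The question comes from Kroll~\cite{Kro}. He proves oracle inequalities of the same form for independent and for $\beta$-mixing covariates, assuming $\beta_k=O(k^{-9})$ in the latter case. His simulations show almost no difference between the two, and he suggests that weak dependence of the covariates does no harm. Rates of the independent case have been recovered under mixing in many other models \cite{BCV,AJ,ZTPM}, sometimes with non-summable coefficients \cite{DM}. Neumann~\cite{Neu} couples kernel density estimators from dependent and independent samples. All these results concern particular estimators or particular losses.

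Le Cam's notion of asymptotic equivalence covers all procedures and all bounded losses at once. Regression is known to be equivalent to Gaussian white noise for Gaussian errors and a regular design \cite{BL}. The same holds for exponential families, including the Poisson family, on a one-dimensional grid \cite{GNu}. Independent random designs with Gaussian errors are treated in \cite{BCLZ,Rei,JMR}, and Rei\ss~\cite{Rei} reaches $s>d/2$ in every dimension. Dependent \emph{errors} are studied in \cite{SH,DK}. For dependent \emph{covariates}, the closest results we know are those of Grama and Neumann~\cite{GNe} on autoregression and of Dalalyan and Rei\ss~\cite{DR} on ergodic diffusions. Both concern specific, rapidly mixing Markov processes. We know of no earlier result that identifies the admissible mixing rates.

We show that over a ball of $B^s_{p,\infty}$ with $s>d/2$ the exact condition is
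\[
\beta_k=o(k^{-\theta_*}),\qquad \theta_*=\frac{d}{2(s-d/p)} .
\]
The exponent has a simple explanation. A cube of volume $v$ can carry a bump of height $v^{1/(2\theta_*)}$. An independent sample detects this bump once $nv^{1+1/\theta_*}$ is of order one. A stationary process can miss the cube for $n$ steps if it visits it in runs of length $k=nv$, and this only requires $\beta_k$ to be of order $v\asymp k^{-\theta_*}$. Most of our work goes into proving that there is no other obstruction.

Several ideas in the proof are borrowed. Localization by a preliminary estimator goes back to Nussbaum~\cite{Nus}, and our preliminary estimator is a weighted variant of Nemirovski's multiscale fit \cite{Nem}. Skorokhod embedding was used for asymptotic equivalence in \cite{GNe}. Comparing an embedded sum with a Gaussian vector through square roots of covariance matrices is the method of Eldan, Mikulincer and Zhai~\cite{EMZ}. We take these square roots in a multiresolution norm and estimate them one level at a time, under the true parameter. Dependence then enters through a first moment version of Viennet's inequality \cite{Vie}. To reach the exact threshold, we make the preliminary estimator more accurate where Viennet's weight function is large.

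Section~\ref{sec:meth} fixes the framework. Section~\ref{sec:ind} compares independent counts with white noise. Section~\ref{sec:dep} contains the upper and lower bounds for dependent covariates and the resulting characterization, Theorem~\ref{thm:main}. Section~\ref{sec:out} lists some open questions. The proofs are given in the appendices.

\section{Methodology}\label{sec:meth}

\subsection{Notation}
The marginal law $P$ of the covariates is fixed and known. It has a Lebesgue density on $[0,1]^d$ that is bounded above and away from zero. The norm of $L^r(P)$ is $\|\cdot\|_r$. For $1\le p\le\infty$, $s>d/p$ and $R>1$, the parameter set is
\[
\Theta=\big\{\lambda\in C([0,1]^d):\ R^{-1}\le\lambda\le R,\ \|\lambda-1\|_{B^s_{p,\infty}}\le R\big\}.
\]
We put
\[
\gamma=s-d/p,\qquad \theta_*=d/(2\gamma).
\]
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,s,p,R$ and $P$. The total variation distance $\TV$ takes values in $[0,1]$.

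\subsection{Projection spaces}
The cubes of level $j$ form the dyadic partition of $[0,1]^d$ with side length $2^{-j}$. Let $V_j$ consist of the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each of them. Let $\Pi_j$ be the orthogonal projection onto $V_j$ in $L^2(P)$, with $\Pi_{-1}=0$. Let $\Av_j$ be the conditional expectation under $P$ given the partition of level $j$. The bounds on the density give
\begin{equation}\label{eq:proj}
|\Pi_jf|\lesssim \Av_j|f| .
\end{equation}
In particular, the $\Pi_j$ are uniformly bounded on every $L^r(P)$.

Write $e_j(f)(x)$ for the supremum of $|f-\Pi_jf|$ over the cube of level $j$ containing $x$. Then
\begin{equation}\label{eq:osc}
\|e_j(f)\|_r\lesssim 2^{-j(\gamma+d/r)}\qquad\text{for } p\le r\le\infty,\quad f\in\{\lambda,\sqrt\lambda\},\quad \lambda\in\Theta .
\end{equation}
Indeed, the functions $\sqrt\lambda$ are also bounded in $B^s_{p,\infty}$ \cite[Section 5.3]{RS}. Jackson's inequality \cite{DP} therefore gives $\|f-\Pi_lf\|_p\lesssim2^{-ls}$. On a cube $Q$ of level $j$, \eqref{eq:proj} yields
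\[
e_j(f)\lesssim\sum_{l>j}2^{ld/p}\|\mathbf 1_Q(\Pi_l-\Pi_{l-1})f\|_p .
\]
The $\ell^p$ norm of the right-hand side over all such $Q$ is $O(2^{-j\gamma})$, which implies \eqref{eq:osc}.

For the lower bounds, fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_Q$ be its copy rescaled to a cube $Q$. For $N$ disjoint cubes of side $h$ and coefficients $|\kappa_Q|\le1$, the usual scaling bound is
\begin{equation}\label{eq:bump}
\Big\|\sum_Q\kappa_Q\psi_Q\Big\|_{B^s_{p,\infty}}\lesssim h^{-s}(Nh^d)^{1/p}.
\end{equation}

\subsection{Dependency assumptions}
For $k\ge1$, the coefficient $\beta_k$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We set $\beta_0=1$. Given a non-increasing sequence $\bar\beta=(\bar\beta_k)_{k\ge1}$ of non-negative numbers, $\Mc(\bar\beta)$ denotes the class of strictly stationary processes with marginal $P$ and $\beta_k\le\bar\beta_k$ for all $k\ge1$.

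We use Berbee's coupling in the following form \cite{Ber,Vie}. Cut the sample into consecutive blocks of length $q$, the last one possibly shorter. The odd-numbered blocks can be replaced by independent blocks with the same individual laws, each differing from the original with probability at most $\beta_q$. The same holds for the even-numbered blocks.

\subsection{Comparison of experiments}
For experiments $\Ec=(E_\lambda)_{\lambda\in\Theta}$ and $\mathcal F=(F_\lambda)_{\lambda\in\Theta}$, the deficiency and the Le Cam distance are
\[
\delta(\Ec,\mathcal F)=\inf_{\mathsf K}\sup_{\lambda\in\Theta}\TV(\mathsf KE_\lambda,F_\lambda),\qquad
\Delta(\Ec,\mathcal F)=\delta(\Ec,\mathcal F)\vee\delta(\mathcal F,\Ec),
\]
where $\mathsf K$ runs over Markov kernels. For losses in $[0,1]$, every risk function available in one experiment is available in the other up to $\Delta$.

Let $\Ec_n(X)$ be the Poisson regression experiment with covariate process $X$, and let $\Eind$ be the one with independent covariates of law $P$. In the white noise experiment $\Gc_n$ one observes
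\[
Z(\phi)=2\sqrt n\int\phi\sqrt\lambda\,dP+\mathcal N(\phi),\qquad\phi\in L^2(P),
\]
where $\mathcal N$ is an isonormal Gaussian process. We identify $Z$ with its coefficients in an orthonormal basis and call $2\sqrt{n\lambda}$ its drift.

\section{Independent observations}\label{sec:ind}

\subsection{Local upper bound}
The counts are independent once the design is fixed, so we treat this situation first. By \eqref{eq:osc} we can choose $J\asymp\log n$ such that $\|\sqrt\lambda-\Pi_J\sqrt\lambda\|_\infty\le n^{-2}/4$ on $\Theta$. Fix a level $j_*\le J$. Let $H$ be the space $V_J$ with the norm
\[
\|f\|_H^2=\sum_{j=0}^J\omega_j\|(\Pi_j-\Pi_{j-1})f\|_2^2,\qquad \omega_j=2^{jd}(1+|j-j_*|)^2 .
\]
Define $k_x\in H$ by $\langle k_x,f\rangle_H=f(x)$. By \eqref{eq:proj} and the Cauchy--Schwarz inequality, $\|k_x\|_H\lesssim1$.

\begin{proposition}\label{prop:local}
For every $\lambda_0\in\Theta$ and every design $x=(x_1,\ldots,x_n)$ there are Markov kernels from the counts at $x$ to $\Gc_n$ and back, measurable in $x$, with the following property. Let $\varepsilon(\lambda,\lambda_0,x)$ be the larger of their two total variation errors at $\lambda\in\Theta$, and put
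\[
g=2(\sqrt\lambda-\sqrt{\lambda_0}),\qquad g_j=(\Pi_j-\Pi_{j-1})g .
\]
Suppose that $n\ge C$ and $\|g\|_\infty\le(\log n)^{-4}$. Then for any $X_1,\ldots,X_n$ with marginal law $P$,
\begin{align*}
\E\,\varepsilon(\lambda,\lambda_0,(X_i)_{i\le n})\lesssim{}&\frac1n+\|g\|_\infty+(\log n)^4\Big(\sqrt n\,\|g\|_4^2+\sum_{j=0}^J2^{jd/2}\|g_j\|_2\Big)\\
&+\sum_{j=0}^J\sqrt{\frac{\omega_j}{n}}\;\E\|S_j\|_H ,
\end{align*}
where $S_j=\sum_{i=1}^ng_j(X_i)k_{X_i}-n\int g_j(x)k_x\,P(dx)$.
\end{proposition}

The joint law of the covariates appears only in the last sum, and only through first moments. This is what allows non-summable mixing coefficients.

\subsection{Global equivalence}
Replacing $\lambda_0$ by an estimator gives the benchmark for the next section.

\begin{theorem}\label{thm:ind}
If $s>d/2$, then $\Delta(\Eind,\Gc_n)\to0$.
\end{theorem}

\section{Dependent observations}\label{sec:dep}

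\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $s>d/2$.
\begin{enumerate}
\item[(a)] If $\bar\beta_k=o(k^{-\theta_*})$, then
\[
\sup_{X\in\Mc(\bar\beta)}\Delta(\Ec_n(X),\Gc_n)\to0\qquad\text{and}\qquad\sup_{X\in\Mc(\bar\beta)}\Delta(\Ec_n(X),\Eind)\to0 .
\]
\item[(b)] There are Markov kernels from the data to $\Gc_n$ and to $\Eind$, depending only on $n,d,s,p,R$ and $P$, with the following property. Whenever $\bar\beta_k=O(k^{-\theta})$ for some $\theta>\theta_*$, their total variation errors tend to zero uniformly over $\lambda\in\Theta$ and $X\in\Mc(\bar\beta)$.
\end{enumerate}
\end{theorem}

No joint densities of the covariates are required, and ties among them are allowed.

\subsection{Lower bounds}
Each of the following counterexamples is a single process that does not change with $n$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $\limsup_kk^{\theta_*}\bar\beta_k>0$, then $\limsup_n\delta(\Ec_n(X),\Eind)>0$ for some $X\in\Mc(\bar\beta)$.
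\item[(b)] If $\inf_kk^{\theta}\bar\beta_k>0$ for some $0<\theta<\theta_*$, then $\delta(\Ec_n(X),\Eind)\to1$ for some $X\in\Mc(\bar\beta)$.
\item[(c)] If $s\le d/2$ and $\bar\beta_1>0$, then $\liminf_n\Delta(\Ec_n(X),\Eind)>0$ for some $1$-dependent $X\in\Mc(\bar\beta)$.
\end{enumerate}
\end{theorem}

\subsection{The exact condition}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result. The condition $\bar\beta_1>0$ only excludes the class that consists of the independent process alone.

\begin{theorem}\label{thm:main}
Let $\bar\beta$ be non-increasing with $\bar\beta_1>0$. Then $\Delta(\Ec_n(X),\Eind)\to0$ for every $X\in\Mc(\bar\beta)$ if and only if
\[
s>\frac d2\qquad\text{and}\qquad \lim_{k\to\infty}k^{d/(2s-2d/p)}\,\bar\beta_k=0 .
\]
\end{theorem}

\begin{example}[Sobolev and H\"older balls]
The upper bound passes to subsets of $\Theta$. The lower bounds use only small perturbations of the constant $1$ of the form \eqref{eq:bump}, and that estimate also holds for Sobolev and H\"older norms. Theorem~\ref{thm:main} therefore remains true when $\Theta$ is defined with these norms, with or without periodicity. For H\"older balls, $\theta_*=d/(2s)$.

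For the one-dimensional Sobolev ellipsoids of \cite{Kro}, restricted to functions bounded away from zero,
\[
\theta_*=\frac1{2s-1}.
\]
The rate $\beta_k=O(k^{-9})$ thus guarantees equivalence exactly when $s>5/9$. For $s=2$, the non-summable rate $o(k^{-1/3})$ is enough. For $1/2<s<1$, there are processes with summable coefficients whose distance from $\Eind$ tends to one.
\end{example}

\begin{remark}
By Theorem~\ref{thm:upper}(b), any test, confidence set or adaptive estimator for white noise can be applied to the dependent data after a fixed randomization. Levels, powers, coverage probabilities and bounded risks change by $o(1)$, uniformly on $\Theta$. In particular, sharp constants and rates in probability carry over. Risks for unbounded losses do not transfer automatically.
\end{remark}

\section{Conclusion and outlook to future research}\label{sec:out}

Weak dependence of the covariates is asymptotically irrelevant for all bounded decision problems precisely under the condition of Theorem~\ref{thm:main}. The critical mixing rate is determined by the H\"older exponent $s-d/p$ of the parameter set.

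We have assumed that the design density and $\lambda$ stay away from zero, and the threshold should change when either may vanish. It is also open whether $\alpha$-mixing at the same rate suffices, since our proof couples blocks of covariates. Finally, the Poisson law enters only through its exponential moments and an expansion of its likelihood. An extension to overdispersed counts therefore seems within reach.

\appendix

\section{Proofs of Section~\ref{sec:ind}}

\subsection{Proof of Proposition~\ref{prop:local}}

\emph{Construction of the kernels.}
Fix $x$ and put $\mu_i=\lambda_0(x_i)$. On a space with probability measure $\Q$, take independent embeddings $(W_i,\sigma_i,\xi_i,\tau_i)$ from Lemma~\ref{lem:emb} for the means $\mu_i$. Independently, take a standard Brownian motion $W'$ in $H$ and an isonormal process $\mathcal N^\perp$ on the orthogonal complement of $V_J$ in $L^2(P)$. Put $Y_i=\mu_i+\sqrt{\mu_i}\,\xi_i$.

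Define $\Gamma_t:H\to\mathbb R^n$ and two operators on $H$ by
\[
\Gamma_tf=(\sigma_i(t)f(x_i))_{i\le n},\qquad A_t=\Gamma_t^*\Gamma_t,\qquad \bar Af=n\int f(y)k_y\,P(dy).
\]
We have $\langle\bar Af,f'\rangle_H=n\int ff'\,dP$. Hence $\bar A$ equals $n/\omega_j$ times the identity on the range of $\Pi_j-\Pi_{j-1}$, and $\sqrt n\,\bar A^{-1/2}$ is an isometry from $H$ onto $V_J\subset L^2(P)$.

Let $\Gamma_t=O_tA_t^{1/2}$ be the polar decomposition in which $O_t^*O_t$ is the projection onto the range of $A_t$. With $W=(W_i)_{i\le n}$, set
\[
d\widetilde W=O_t^*\,dW+(I-O_t^*O_t)\,dW',\qquad Z=2\sqrt{n\lambda_0}+\sqrt n\,\bar A^{-1/2}\widetilde W(1)+\mathcal N^\perp .
\]
By L\'evy's characterization, $\widetilde W$ is a standard Brownian motion in $H$. Our kernels are the conditional laws under $\Q$ of $Z$ given $Y$ and of $Y$ given $Z$. They do not involve $\lambda$. All steps are measurable in $x$ and take place on standard Borel spaces, so the kernels can be chosen measurably in $x$.

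\emph{Three changes of measure.}
Let $v=\Pi_Jg$, so that $\|g-v\|_\infty\le n^{-2}$. Define
\begin{align*}
\frac{d\Q_1}{d\Q}&=\prod_i\Big(\frac{\lambda(x_i)}{\mu_i}\Big)^{Y_i}e^{\mu_i-\lambda(x_i)},\\
\frac{d\Q_2}{d\Q}&=\prod_ie^{v(x_i)\xi_i-v(x_i)^2\tau_i/2}
=\exp\Big(\int_0^1\langle A_t^{1/2}v,d\widetilde W\rangle_H-\frac12\int_0^1\|A_t^{1/2}v\|_H^2\,dt\Big),\\
\frac{d\Q_3}{d\Q}&=\exp\Big(\langle\bar A^{1/2}v,\widetilde W(1)\rangle_H-\frac12\|\bar A^{1/2}v\|_H^2\Big).
\end{align*}
Under $\Q_1$ the $Y_i$ are independent Poisson variables with means $\lambda(x_i)$. Since the density is a function of $Y$, the conditional law of $Z$ given $Y$ is the same as under $\Q$. Likewise, under $\Q_3$ the conditional law of $Y$ given $Z$ is unchanged, and $Z$ is white noise with drift $2\sqrt{n\lambda_0}+\sqrt n\,v$. This drift is within $1/n$ of $2\sqrt{n\lambda}$ in $L^2(P)$. Consequently,
\begin{equation}\label{eq:split}
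\varepsilon(\lambda,\lambda_0,x)\le\TV(\Q_1,\Q_2)+\TV(\Q_2,\Q_3)+1/n .
\end{equation}

\emph{Upper bound for $\TV(\Q_1,\Q_2)$.}
Since $\sqrt{\lambda(x_i)}=\sqrt{\mu_i}+g(x_i)/2$, the logarithm of the $i$th factor of $d\Q_1/d\Q$ is $g(x_i)\xi_i+O(g(x_i)^2(1+|\xi_i|))$. It differs from the logarithm of the $i$th factor of $d\Q_2/d\Q$ by at most
\[
C(g(x_i)^2+n^{-2})(1+|\xi_i|+\tau_i).
\]
Both logarithms are at most $C(1+|\xi_i|)$. Now $\xi_i$ has all exponential moments and $\tau_i$ has all moments, uniformly in $i$. The squared Hellinger distance between the two factors is therefore $O(g(x_i)^4+n^{-4})$. Subadditivity over products gives
\begin{equation}\label{eq:tv12}
\TV(\Q_1,\Q_2)\lesssim\Big(\sum_ig(x_i)^4\Big)^{1/2}+\frac1n .
\end{equation}

\emph{Upper bound for $\TV(\Q_2,\Q_3)$.}
Write $\E_2$ for expectation under $\Q_2$. By Girsanov's theorem, $\widetilde W$ has drift $A_t^{1/2}v$ under $\Q_2$. Computing the Kullback--Leibler divergence and applying Pinsker's inequality, we get
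\begin{equation}\label{eq:pinsker}
\TV(\Q_2,\Q_3)^2\le\frac14\,\E_2\int_0^1\|(A_t^{1/2}-\bar A^{1/2})v\|_H^2\,dt .
\end{equation}
Let $t_n=1-n^{-2}$. The integrand is at most $2\sum_i\sigma_i(t)^2v(x_i)^2+2n\|v\|_2^2$. By Lemma~\ref{lem:emb}, the interval $[t_n,1]$ thus contributes $O(\|v\|_\infty^2)$.

For $t\le t_n$, write $v=\sum_{j\le J}g_j$ and fix $j$. The function $g_j$ is an eigenvector of $\bar A$ with eigenvalue $a=n/\omega_j$, so
\[
(A_t^{1/2}-\bar A^{1/2})g_j=(A_t^{1/2}+\sqrt a)^{-1}(A_t-a)g_j .
\]
Put $m_i=\E_2\sigma_i(t)^2$, which lies in $[1/2,2]$ by Lemma~\ref{lem:emb}. Since $A_tg_j=\sum_i\sigma_i(t)^2g_j(x_i)k_{x_i}$, we have
\[
(A_t-a)g_j=\Gamma_t^*z_t+U_t+S_j,
\]
where $S_j$ is evaluated at the design $x$ and
\[
z_t=\Big(\sigma_i(t)\big(1-m_i^{-1}\big)g_j(x_i)\Big)_{i\le n},\qquad
U_t=\sum_i\Big(\frac{\sigma_i(t)^2}{m_i}-1\Big)g_j(x_i)k_{x_i}.
\]
The operator $(A_t^{1/2}+\sqrt a)^{-1}\Gamma_t^*=(A_t^{1/2}+\sqrt a)^{-1}A_t^{1/2}O_t^*$ has norm at most one. It follows that
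\[
\|(A_t^{1/2}-\bar A^{1/2})g_j\|_H\le|z_t|+a^{-1/2}\big(\|U_t\|_H+\|S_j\|_H\big).
\]
The density of $\Q_2$ is a product, so the summands of $U_t$ are independent and centred under $\Q_2$. Lemma~\ref{lem:emb} yields
\[
\E_2|z_t|^2\lesssim(\log n)^6\sum_ig_j(x_i)^2v(x_i)^2,\qquad
\int_0^{t_n}\E_2\|U_t\|_H^2\,dt\lesssim(\log n)^3\sum_ig_j(x_i)^2 .
\]
Applying Minkowski's inequality over $j$ in \eqref{eq:pinsker}, we obtain
\begin{align*}
\TV(\Q_2,\Q_3)\lesssim{}&\|v\|_\infty+(\log n)^3\sum_j\Big(\sum_ig_j(x_i)^2v(x_i)^2\Big)^{1/2}\\
&+\sum_j\sqrt{\frac{\omega_j}n}\Big[(\log n)^{3/2}\Big(\sum_ig_j(x_i)^2\Big)^{1/2}+\|S_j\|_H\Big].
\end{align*}
Insert this bound and \eqref{eq:tv12} into \eqref{eq:split}, and average over the design. The proposition follows from Jensen's inequality, the bound $\|g_jv\|_2\le\|g_j\|_4\|v\|_4\lesssim\|g\|_4^2$, and $J\lesssim\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}
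This is the case $\bar\beta=0$ of the first assertion of Theorem~\ref{thm:upper}(a), which is proved directly below. \qed

\section{Proofs of Section~\ref{sec:dep}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sub:upper}

Smoothness will be used only through \eqref{eq:osc}. If $p\le2$, we may therefore replace $(s,p)$ by $(\gamma+d/r,r)$ with $r$ slightly larger than $2$. This preserves $\gamma$ and the inequality $s>d/2$. So assume $p>2$. All $o(\cdot)$ terms below are uniform over $\lambda\in\Theta$ and $X\in\Mc(\bar\beta)$.

Choose $j_*$ with $2^{j_*}\asymp n^{1/(2\gamma+d)}$, take $J\ge j_*$, and put $K=2^{j_*d}$ and $L=\lceil n/K\rceil$. Then
\begin{equation}\label{eq:scales}
KL\asymp n,\qquad L^{\theta_*}\asymp K,\qquad 2^{-j_*\gamma}\asymp L^{-1/2}.
\end{equation}
Let $b$ be the weight function of Lemma~\ref{lem:mom} for these $n$ and $L$. Since $\bar\beta_k=o(k^{-\theta_*})$, we have $n\beta_L=o(L)$ and
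\begin{equation}\label{eq:bnorm}
\|b\|_r=o(LK^{-1/r})\qquad\text{for every } r\in[1,\infty)\text{ with } r>\theta_* .
\end{equation}

\emph{Choice of the preliminary estimator.}
For $0<\alpha\le1$ define $r(\alpha)\in[1,\infty)$ by $1/r(\alpha)=1-2\alpha/p$. At $\alpha=d/(2s)$ we have $r(\alpha)=s/\gamma>\theta_*$. Hence we can fix $0<\alpha_0<d/(2s)$ such that $r_0=r(\alpha_0)$ and $r_1=r(1)$ both exceed $\theta_*$. By \eqref{eq:bnorm},
\[
\rho_n:=\max_{r\in\{r_0,r_1\}}L^{-1}K^{1/r}\|b\|_r\to0 .
\]
Let $w=b^{r_0}/\|b\|_{r_0}^{r_0}$. Give each cube of level less than $j_*$ the weight $\pi_Q=1/n$, and each cube of level $j_*$ the weight
\[
\pi_Q=\frac1n+\sum_{j=0}^{j_*}(1+j_*-j)^{-2}\int_Q\Av_jw\,dP .
\]
The total weight is $O(1)$. Let $\lambda_0$ be either of the two estimators of Lemma~\ref{lem:pilot} for these weights.

Let $X'$ be a copy of $(X_i)_{i\le N}$ that is independent of $\lambda_0$, where $n/4\le N\le n$. We claim that the error in Proposition~\ref{prop:local}, applied with sample size $N$, satisfies
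\begin{equation}\label{eq:claim}
\E\,\varepsilon(\lambda,\lambda_0,X')=o(1).
\end{equation}
Fix $M\ge1$. Since $\varepsilon\le1$, the exceptional event of Lemma~\ref{lem:pilot} contributes at most $C/M+o(1)$. As $M$ is arbitrary, it suffices to show that the bound of Proposition~\ref{prop:local} is $o(1)$ off this event. In the next two steps, constants may depend on $M$.

\emph{Terms that do not involve the dependence.}
Since $\pi_Q\ge1/n$, all the numbers $\zeta_Q$ of Lemma~\ref{lem:pilot} are $O(\log n)$. Put $y_j=(2^{jd}/n)^{1/2}\log n$. The lemma gives $|g|\lesssim y_j+E_j$ for $j\le j_*$, and in particular $\|g\|_\infty\lesssim y_{j_*}\lesssim L^{-1/2}\log n$. Thus Proposition~\ref{prop:local} applies for large $n$. By Chebyshev's inequality,
\[
P(|g|>Cy_j)\lesssim\min\{1,\ y_j^{-2}2^{-2js}\}.
\]
Summing over these level sets, we find
\[
n\|g\|_4^4\lesssim(\log n)^4\sum_{j\ge0}\min\{2^{2jd}/n,\ 2^{-j(2s-d)}\}\lesssim(\log n)^4\,n^{-(2s-d)/(2s+d)} .
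\]
Moreover, \eqref{eq:proj} and \eqref{eq:osc} give $\|g_j\|_p\lesssim\min\{\|g\|_\infty,2^{-js}\}$, so that
\[
\sum_j2^{jd/2}\|g_j\|_2\lesssim\|g\|_\infty^{1-d/(2s)} .
\]
The first line of the bound in Proposition~\ref{prop:local} is therefore $O(n^{-c})$.

\emph{The design term.}
By Lemma~\ref{lem:mom} and $\|k_x\|_H\lesssim1$, the last sum in the proposition is at most a constant times
\begin{equation}\label{eq:design}
\sum_{j=0}^J(1+|j-j_*|)\,T_j^{1/2},\qquad T_j=2^{jd}\int g_j^2\,b\,dP .
\end{equation}
We use the following consequence of \eqref{eq:scales}:
\begin{equation}\label{eq:identity}
2^{jd}\,L^{\alpha-1}\,2^{-2\alpha js}\,LK^{-1/r(\alpha)}\asymp2^{(j-j_*)(d-2\alpha s)} .
\end{equation}
For $j>j_*$, H\"older's inequality and \eqref{eq:identity} with $\alpha=1$ give
\[
T_j\le2^{jd}\|g_j\|_p^2\|b\|_{r_1}\lesssim\rho_n2^{-(j-j_*)(2s-d)} .
\]

Now let $j\le j_*$. Let $\zeta\ge1$ be the function equal to $\zeta_Q$ on each cube $Q$ of level $j_*$, so that $|g|\lesssim L^{-1/2}\zeta$. With $j'=\max\{j-1,0\}$, \eqref{eq:proj} gives $|g_j|\lesssim L^{-1/2}\Av_{j'}\zeta$. By Jensen's inequality and the choice of the weights,
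\[
\int(\Av_{j'}\zeta)^{2r_0}w\,dP\le\int\zeta^{2r_0}\,\Av_{j'}w\,dP\le(2+j_*-j)^2\sum_Q\pi_Q\zeta_Q^{2r_0}\lesssim(2+j_*-j)^2 .
\]
We bound $g_j^2$ by $CL^{\alpha_0-1}|g_j|^{2\alpha_0}(\Av_{j'}\zeta)^2$. H\"older's inequality and \eqref{eq:identity} then yield
\begin{equation}\label{eq:low}
T_j\lesssim2^{jd}L^{\alpha_0-1}\|g_j\|_p^{2\alpha_0}\,\|(\Av_{j'}\zeta)^2b\|_{r_0}\lesssim\rho_n(2+j_*-j)^2\,2^{-(j_*-j)(d-2\alpha_0s)} .
\end{equation}
Both bounds decay geometrically in $|j-j_*|$. Hence \eqref{eq:design} is $O(\rho_n^{1/2})$, and \eqref{eq:claim} follows.

\emph{Passage to the global experiments.}
Split $\{1,\ldots,n\}$ into consecutive intervals $I_1,I_2,I_3$, the first two of length $\lfloor n/3\rfloor$. Write $\mathbf X=(X_i)_{i\le n}$. Let $Z'$ and $Z''$ be white noise observations with sample sizes $|I_1|+|I_2|$ and $|I_3|$, independent of each other and of the data. Consider the three experiments generated by
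\[
(\mathbf X,Y_{I_1\cup I_2},Y_{I_3}),\qquad(\mathbf X,Y_{I_1\cup I_2},Z''),\qquad(\mathbf X,Z',Z'').
\]

To pass between the first two, compute $\lambda_0$ from the observations in $I_1$ and apply the kernels of Proposition~\ref{prop:local} with design $X_{I_3}$. In either direction the error is at most $\E\,\varepsilon(\lambda,\lambda_0,X_{I_3})$. The estimator is a function of $X_{I_1}$ and of randomness independent of $X$. So the law of $(\lambda_0,X_{I_3})$ is within $\beta_{|I_2|}$ of the product of its marginals, and the error is $o(1)$ by \eqref{eq:claim}.

To pass between the last two, compute $\lambda_0$ from $Z''$ and use the design $X_{I_1\cup I_2}$. Here \eqref{eq:claim} applies directly. In the third experiment, $n^{-1/2}(\sqrt{n-|I_3|}\,Z'+\sqrt{|I_3|}\,Z'')$ is sufficient and generates $\Gc_n$. This proves the first assertion of (a). The second follows by the triangle inequality, since the independent process belongs to $\Mc(\bar\beta)$.

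\emph{Proof of (b).}
The kernel from the data to $\Gc_n$ depends on the law of $X$ only through the weights. Take instead $\pi_Q=1/n$ for all cubes, and use $\zeta\lesssim\log n$ in \eqref{eq:low}. Then \eqref{eq:design} is $O(\rho_n^{1/2}\log n)$. If $\bar\beta_k=O(k^{-\theta})$ with $\theta>\theta_*$, Lemma~\ref{lem:mom} shows that $\rho_n$ decays polynomially, so \eqref{eq:claim} still holds. To reach $\Eind$, compose with a kernel from Theorem~\ref{thm:ind}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{A process with long runs.}
Long sojourns in sets of small probability are a classical source of counterexamples under mixing; see \cite{DMR}. In case (a), let $\theta=\theta_*$ and choose integers $L_l$ with $L_{l+1}\ge2L_l$ and $\inf_lL_l^\theta\bar\beta_{L_l}>0$. In case (b), let $L_l=2^l$. For a small $\eta>0$, place disjoint cubes $Q_l$ of side $h_l=\eta L_l^{-\theta/d}$ in $[0,1]^d$, with $\sum_lP(Q_l)\le1/2$. Put
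\[
a_l=\frac{P(Q_l)}{1-\sum_{m>l}P(Q_m)}\le2P(Q_l).
\]
Mark each pair $(l,t)\in\mathbb N\times\mathbb Z$ independently with probability $1-(1-a_l)^{1/L_l}$. Call $l$ active at time $t$ if $(l,t')$ is marked for some $t'\in(t-L_l,t]$. This has probability $a_l$, so almost surely only finitely many indices are active at any time. The largest active index is $l$ with probability
\[
a_l\prod_{m>l}(1-a_m)=P(Q_l).
\]
In that case draw $X_t$ from $P(\cdot\mid Q_l)$. If no index is active, draw $X_t$ from $P$ conditioned on the complement of all the cubes. Fresh randomness is used at each time. The process is stationary with marginal $P$.

Resample all marks at times $t\le0$. For $k\ge1$, this produces a copy of $(X_t)_{t\ge k}$ that is independent of $(X_t)_{t\le0}$. It differs from the original only if some $l$ with $L_l>k$ has an old or a new mark in $(k-L_l,0]$. If $l(k)$ is the first index with $L_l>k$, then for small $\eta$
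\[
\beta_k\le2\sum_{l\ge l(k)}a_l\le C_\theta\,\eta^dL_{l(k)}^{-\theta}\le\bar\beta_{L_{l(k)}}\le\bar\beta_k .
\]
Thus $X\in\Mc(\bar\beta)$. From now on constants may depend on $\eta$ and $\theta$.

\emph{Proof of (a) and (b).}
Let $L_l\le n$ and put $z=nL_l^{-1-\theta}$. The probability that one of $X_1,\ldots,X_n$ lies in $Q_l$ is at most $(n/L_l+2)a_l\le Cz$. By \eqref{eq:bump}, the functions $\lambda_u=1+uh_l^\gamma\psi_{Q_l}$ belong to $\Theta$ for $0\le u\le u_0$, where $u_0>0$ is a constant. In $\Ec_n(X)$ their laws coincide on the event that $Q_l$ is not visited.

Let $Q_l'$ be the concentric cube with half the side length. In $\Eind$ consider
\[
T=(nP(Q_l'))^{-1/2}\sum_i(Y_i-1)\mathbf 1\{X_i\in Q_l'\}.
\]
Suppose that $l\to\infty$ and $nP(Q_l')\asymp zL_l\to\infty$. By Lyapunov's theorem, $T-uD$ is asymptotically standard normal under $\lambda_u$, where
\[
D^2=nh_l^{2\gamma}P(Q_l')\asymp zL_l^{1-\theta/\theta_*}.
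\]

In case (a), fix a small $z_0>0$ and take $n=\lceil z_0L_l^{1+\theta}\rceil$. The total variation distance between the laws for $u=0$ and $u=u_0$ is at least $c\sqrt{z_0}-o(1)$ in $\Eind$. It is at most $Cz_0+o(1)$ in $\Ec_n(X)$. Kernels contract total variation, so
\[
2\delta(\Ec_n(X),\Eind)\ge c\sqrt{z_0}-Cz_0-o(1).
\]
For small $z_0$ this proves (a).

In case (b), choose $l=l(n)$ with $z\asymp1/\log n$. Then $D\to\infty$. Any $M$ fixed distinct values of $u$ can be told apart in $\Eind$ with probability tending to one. In $\Ec_n(X)$ the average success probability is at most $1/M+o(1)$. The deficiency is thus at least $1-1/M-o(1)$ for every $M$, which proves (b).

\emph{Proof of (c).}
We use a sign-guessing problem in the spirit of Brown and Zhang~\cite{BZ}. Let $(U_t)$ be independent with law $P$. Independently, let $(\chi_t)$ be independent Bernoulli variables with mean $\eta=\min\{\bar\beta_1,1/2\}$. The process $X_t=U_{t+\chi_t}$ is stationary and $1$-dependent, with marginal $P$. Its past $(X_t)_{t\le0}$ involves $U_1$ only if $\chi_0=1$, so $\beta_1\le\eta$. For $2\le t\le n$, the point $U_t$ occurs in the sample twice with probability $\eta(1-\eta)$, never with the same probability, and once otherwise.

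For a large fixed $M$, divide $[0,1]^d$ into $N=\lceil(Mn)^{1/d}\rceil^d$ congruent cubes. Let $a=cN^{-1/2}$. As $s\le d/2$, \eqref{eq:bump} shows that $\lambda_\kappa=1+a\sum_Q\kappa_Q\psi_Q$ lies in $\Theta$ for all $\kappa\in\{\pm1\}^N$. Give $\kappa$ the uniform prior, and reward a guess $\hat\kappa\in\{\pm1\}^N$ by
\[
V=N^{-1/2}\sum_Q\kappa_Q\hat\kappa_Q .
\]
In both experiments the signs are independent given the data. If $m_Q$ are their posterior means, the optimal expected reward is $N^{-1/2}\sum_Q\E|m_Q|$.

Given the covariates, the mean of $|m_Q|$ is the total variation distance between the two possible laws of the counts in $Q$. The mean of $m_Q^2$ is at most a constant times their squared Hellinger distance, hence at most $Ca^2\#\{i:X_i\in Q\}$. For every rule it follows that
\[
\E V^2\le1+\sum_Q\E m_Q^2\lesssim1+na^2\lesssim1 .
\]
Truncating $V$ at $\pm y$ therefore changes the optimal expected reward by $O(1/y)$. If $\Delta(\Ec_n(X),\Eind)\to0$ along a subsequence, the two optimal rewards must then differ by $o(1)$ along it.

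Suppose $Q$ contains a single design point $x$, with multiplicity $m\in\{1,2\}$. The sum of its counts is sufficient. Differentiating the Poisson probabilities shows that the total variation distance is $a\psi_Q(x)\varphi_m+o(a)$, where $\varphi_m$ is the mean absolute deviation of the Poisson law with mean $m$. Here $\varphi_1=2/e$ and $\varphi_2=8/e^2<2\varphi_1$.

The expected number of design points sharing a cube with a different design point is $O(n/M)$. By subadditivity of total variation, each contributes $O(a)$. Since $\int\sum_Q\psi_Q\,dP\ge c$, the optimal reward in $\Eind$ exceeds the one in $\Ec_n(X)$ by at least
\[
\frac{an}{\sqrt N}\Big(c\,\eta(1-\eta)(2\varphi_1-\varphi_2)-\frac CM-o(1)\Big).
\]
The prefactor is of order $1/M$. For large fixed $M$ this difference stays away from zero, which proves (c). \qed

\section{Technical lemmata}

\begin{lemma}\label{lem:emb}
For $\mu\in[R^{-1},R]$ there are a filtered probability space, a Brownian motion $W$ on $[0,1]$ and an adapted process $\sigma$, depending measurably on $\mu$, with the following properties. Put $\xi=\int_0^1\sigma\,dW$ and $\tau=\int_0^1\sigma^2\,dt$. Then $\mu+\sqrt\mu\,\xi$ is Poisson with mean $\mu$, each moment of $\tau$ is bounded uniformly in $\mu$, and $e^{v\xi-v^2\tau/2}$ is a probability density for every real $v$.

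Let $\E^v$ be the expectation under this density and $t_n=1-n^{-2}$. If $n\ge C$ and $|v|\le2(\log n)^{-4}$, then
\[
\sup_{t\le t_n}|\E^v\sigma(t)^2-1|\lesssim|v|(\log n)^3,\qquad\int_0^{t_n}\E^v\sigma^4\,dt\lesssim(\log n)^3,\qquad\E^v\int_{t_n}^1\sigma^2\,dt\lesssim\frac1n .
\]
\end{lemma}

\begin{proof}
Let $F$ be the standardized Poisson law with mean parameter $\mu$. We use Skorokhod's embedding \cite[Chapter 14]{Kal}. At time zero, draw $(a_-,a_+)$ equal to $(0,0)$ with probability $F(\{0\})$, and otherwise according to the measure
\[
\frac{(a_+-a_-)\,F(da_-)\,F(da_+)}{\int y_+\,F(dy)}\qquad\text{on }\{a_-<0<a_+\}.
\]
Let $\tau$ be the exit time of an independent Brownian motion $B$ from $(a_-,a_+)$. Then $B_\tau$ has law $F$ and $\E\tau=1$.

The length $\ell=a_+-a_-$ has uniformly bounded exponential moments, and $\Pb(\tau>u\mid a_\pm)\le Ce^{-cu/\ell^2}$. Hence $G(u)=\Pb(\tau>u)\le Ce^{-cu^{1/3}}$, which bounds the moments of $\tau$. Given $a_\pm$, the martingale $e^{vB_u-v^2u/2}$ stopped at $\tau$ is bounded, so its terminal value has mean one.

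The function $G$ is positive and continuous, with integral one. Let $T:[0,1)\to[0,\infty)$ be the inverse of $u\mapsto\int_0^uG$, so that $T'=1/G(T)$. Put
\[
W(t)=\int_0^{T(t)}\sqrt{G(u)}\,dB_u,\qquad\sigma(t)=\frac{\mathbf 1\{\tau>T(t)\}}{\sqrt{G(T(t))}} .
\]
Then $W$ is a Brownian motion in the time-changed filtration. Moreover, $\int_0^1\sigma\,dW=B_\tau$, $\int_0^1\sigma^2\,dt=\tau$ and $\E\sigma(t)^2=1$.

Let $t\le t_n$ and $u=T(t)$. Then $n^{-2}\le\int_u^\infty G=\E(\tau-u)_+$. The tail bound gives $u\lesssim(\log n)^3$, and the Cauchy--Schwarz inequality gives $G(u)\gtrsim n^{-4}$. Now
\[
\E^v\sigma(t)^2=e^{-v^2u/2}\,\E[e^{vB_u}\mid\tau>u].
\]
By Jensen's inequality,
\[
\E[e^{\pm vB_u}\mid\tau>u]\le\big(\E[e^{|B_u|}\mid\tau>u]\big)^{|v|}\le\big(2e^{u/2}/G(u)\big)^{|v|}.
\]
The product of the two expectations on the left is at least one. So $|\log\E^v\sigma(t)^2|\lesssim|v|(\log n)^3$, which proves the first bound. The second follows from $\E^v\sigma(t)^4=T'(t)\,\E^v\sigma(t)^2\le2T'(t)$. For the third, note that $\int_{t_n}^1\sigma^2\,dt$ is at most $\tau$ and has mean $n^{-2}$. By the Cauchy--Schwarz inequality, its $\E^v$-mean is at most $(\E e^{2|\xi|}\tau)^{1/2}/n$.
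\end{proof}

The first inequality of the next lemma is Viennet's \cite{Vie}, written for Hilbert space valued functions.

\begin{lemma}\label{lem:mom}
For $1\le L\le n$ there is a function $b\ge1$ such that
\[
\|b\|_r\le\sum_{k=0}^{L-1}\beta_k^{1/r}+n\beta_L^{1+1/r}\qquad(1\le r<\infty),
\]
with the following property. For every bounded measurable $F$ with values in a finite-dimensional Hilbert space, the sums $S_N=\sum_{i\le N}(F(X_i)-\int F\,dP)$ satisfy
\[
\E\|S_N\|^2\le4N\int\|F\|^2b\,dP\quad(N\le L),\qquad\E\|S_N\|\le6\Big(n\int\|F\|^2b\,dP\Big)^{1/2}\quad(N\le n).
\]
\end{lemma}

\begin{proof}
Put $b_0=1$. For $1\le k<L$, let $P_k$ be the law of $(X_0,X_k)$. Let $b_k$ be the $P$-density of one quarter of the sum of the two marginals of $|P_k-P\otimes P|$. Then $0\le b_k\le1$, $\int b_k\,dP\le\beta_k$, and
\[
\Big|\int\langle F(x),F(y)\rangle\,d(P_k-P\otimes P)\Big|\le2\int\|F\|^2b_k\,dP .
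\]
Let $(X_i^*)_{i\le n}$ be Berbee's coupling with blocks of length $L$. Let $b_L$ be the $P$-density of
\[
\frac1{2n}\sum_{i\le n}\big[\Pb(X_i\in\cdot\,,\,X_i\ne X_i^*)+\Pb(X_i^*\in\cdot\,,\,X_i\ne X_i^*)\big].
\]
Again $0\le b_L\le1$ and $\int b_L\,dP\le\beta_L$. Set $b=\sum_{k<L}b_k+n\beta_Lb_L$. The bound on $\|b\|_r$ is immediate, and the first inequality follows by expanding the square.

By independence and the first inequality, the centred sums of $F(X_i^*)$ over the odd blocks and over the even blocks each have second moment at most $4n\int\|F\|^2b\,dP$. The expected error of replacing $X_i$ by $X_i^*$ is at most
\[
2n\int\|F\|\,b_L\,dP\le2\Big(n^2\beta_L\int\|F\|^2b_L\,dP\Big)^{1/2}\le2\Big(n\int\|F\|^2b\,dP\Big)^{1/2}.
\]
Adding the three contributions proves the second inequality.
\end{proof}

In the last two lemmata, $\bar\beta_k=o(k^{-\theta_*})$, $X\in\Mc(\bar\beta)$ and $n/4\le N\le n$. The quantities $j_*,K,L$ and $b$ are those of \eqref{eq:scales} and \eqref{eq:bnorm}.

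\begin{lemma}\label{lem:cells}
For every fixed $l$ there is $c_l>0$ such that, with probability $1-o(1)$, every cube of level $j_*+l$ contains at least $c_lL$ of the points $X_1,\ldots,X_N$.
\end{lemma}

\begin{proof}
Choose $c_l$ such that $NP(Q)/2\ge3y$ for all these cubes, where $y=c_lL$. Fix $r>\max\{1,\theta_*\}$. Take $q=\lceil\eta L\rceil$, with $\eta>0$ fixed and so small that $q\le L$ and $y/q\ge r$ for large $n$.

Apply Berbee's coupling to the odd blocks of length $q$, which contain at least $N/2$ indices. By Markov's inequality, more than $y$ points are changed with probability $O(K\beta_q)=o(1)$.

The coupled count in $Q$ is a sum of independent variables with values in $[0,q]$, and its mean is at least $3y$. By Lemma~\ref{lem:mom}, its variance $v_Q$ is at most $4n\int_Qb\,dP$. Bennett's inequality bounds the probability of falling $y$ below the mean by
\[
\min\Big\{1,\Big(\frac{ev_Q}{qy}\Big)^{y/q}\Big\}\le\Big(\frac{ev_Q}{qy}\Big)^r\le C'\Big(\frac1{LP(Q)}\int_Qb\,dP\Big)^r,
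\]
with $C'$ independent of $n$. By Jensen's inequality, the sum over $Q$ is $O(KL^{-r}\|b\|_r^r)$. This is $o(1)$ by \eqref{eq:bnorm}.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let the cubes of levels $0,\ldots,j_*$ carry weights $\pi_Q\ge1/n$ with $\sum_Q\pi_Q\lesssim1$. In each of the experiments $\Ec_N(X)$ and $\Gc_N$ there is an estimator $\lambda_0$ with values in a countable subset of $\Theta$ and with the following property. For every $M\ge1$, outside an event of probability at most $C/M+o(1)$, there are numbers $\zeta_Q\ge1$ and functions $E_j\ge0$ such that
\[
\sum_Q\pi_Qe^{\zeta_Q/2}\lesssim M,\qquad\|E_j\|_p\lesssim2^{-js},\qquad\|E_j\|_\infty\lesssim2^{-j\gamma},
\]
and $g=2(\sqrt\lambda-\sqrt{\lambda_0})$ satisfies
\[
|g|\lesssim\zeta_Q\,(2^{jd}/n)^{1/2}+E_j\qquad\text{on every cube $Q$ of level } j\le j_* .
\]
Given the weights, the estimator does not depend on the law of $X$.
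\end{lemma}

\begin{proof}
Fix a large integer $l$ and call the cubes of level $j_*+l$ cells. In $\Ec_N(X)$ we work on the event of Lemma~\ref{lem:cells}; if some cell is empty, $\lambda_0$ is chosen arbitrarily. Divide the $P$-mass of each cell equally among the observations in it. This gives weights $\nu_i\lesssim1/n$. Put
\[
\nu=\sum_i\nu_i\delta_{X_i},\qquad f_\lambda=\lambda,\qquad\widehat Y(u)=\sum_i\nu_iY_iu(X_i).
\]
In $\Gc_N$ put $\nu=P$, $f_\lambda=2\sqrt\lambda$ and $\widehat Y(u)=Z(u)/\sqrt N$.

In both cases $\nu$ and $P$ give the same mass to each cell. Let $u$ be a polynomial of degree at most $\lfloor s\rfloor$ on a cube $Q$ of level $j\le j_*$, extended by zero. Then $u^2$ oscillates by at most $C2^{-l}\|u\|_\infty^2$ on each cell. For $l$ large enough it follows that
\begin{equation}\label{eq:norming}
\int u^2\,d\nu\gtrsim2^{-jd}\|u\|_\infty^2 .
\end{equation}

For $\lambda'\in\Theta$ define
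\[
\operatorname{Res}_Q(\lambda')=\sqrt{n2^{jd}}\,\max_u\Big|\widehat Y(u)-\int uf_{\lambda'}\,d\nu\Big|,\qquad\Upsilon(\lambda')=\sum_Q\pi_Qe^{\operatorname{Res}_Q(\lambda')}.
\]
Here $u$ runs over the monomials of degree at most $\lfloor s\rfloor$, rescaled from $[0,1]^d$ to $Q$. Fix a sequence that is dense in $\Theta$ for the supremum norm. Let $\lambda_0$ be its first element with $\Upsilon(\lambda_0)\le\inf_\Theta\Upsilon+1$.

At the true $\lambda$, each normalized residual in $\Gc_N$ is a centred Gaussian variable with bounded variance. In $\Ec_N(X)$ it has the form $\sum_ic_i(Y_i-\lambda(X_i))$ with
\[
\sum_ic_i^2\le n2^{jd}\,\nu(Q)\max_i\nu_i\lesssim1 .
\]
The Gaussian and Poisson moment generating functions give $\E e^{\operatorname{Res}_Q(\lambda)}\lesssim1$, conditionally on the covariates in the second case. So $\Upsilon(\lambda)\le M$ outside an event of probability $C/M+o(1)$, and then $\Upsilon(\lambda_0)\le M+1$. The numbers $\zeta_Q=1+\operatorname{Res}_Q(\lambda)+\operatorname{Res}_Q(\lambda_0)$ thus satisfy the first claimed bound.

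Let $\phi=f_\lambda-f_{\lambda_0}$ and $E_j=e_j(\phi)$. The bounds on $E_j$ follow from \eqref{eq:osc}. Apply \eqref{eq:norming} to $u=\mathbf 1_Q\Pi_j\phi$, whose coefficients in the rescaled monomials are $O(\|u\|_\infty)$. With $E_j$ denoting its constant value on $Q$, we get
\[
2^{-jd}\|u\|_\infty^2\lesssim\int u\phi\,d\nu+\int u(u-\phi)\,d\nu\lesssim\|u\|_\infty\Big(\frac{\zeta_Q}{\sqrt{n2^{jd}}}+2^{-jd}E_j\Big).
\]
Since $|g|\lesssim|\phi|\le\|u\|_\infty+E_j$ on $Q$, the last claim follows.
\end{proof}

\end{document}
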